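# On the number of random points needed to detect a cluster structure in a compact metric space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compact metric space with a Borel probability measure is observed through the distances between random points. In one class of spaces, some $k$ sets of diameter at most $r$, separated by more than $\ell$, carry measure at least $a$. In another, any $k$ sets of diameter at most $d$, separated by more than $s$, carry measure at most $b$, where $0<b<a$. We ask how many points distinguish the two classes when $k\to\infty$ and the other parameters are fixed. If $d<2r$ or $\ell<r+s$, no number of points is enough. If $d\ge 2r$ and $\ell\ge r+2s$, then $o(k)$ points suffice. If $d\ge 2r$ and $r+s\le\ell<r+2s$, the required number has order $k$ for $1-b<2(1-a)$ and is $o(k)$ for $1-b>2(1-a)$. Nothing is assumed about the dimension of the space or the distribution of distances.

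*Keywords:* clustering, compact metric space, random distance matrix, tolerant testing, container method.

## 1. Introduction

Pushnyakov [1] studies when the distribution of distances in a compact metric measure space forces a large *cluster structure*: a family of $k$ sets of diameter at most $2r$ at mutual distances at least $r$. He treats distances up to $r$ as intracluster and distances above $3r$ as intercluster. His bounds assume that intermediate distances and anticliques of order $k+1$ are rare. These are conditions on the law of the distance matrix of $k+1$ random points. By Gromov's reconstruction theorem [2], the laws of all orders together determine a space with fully supported measure. It is therefore natural to drop the assumptions and ask how large a sample must be to reveal the measure of a cluster structure.

We study this question for arbitrary fixed scales and $k\to\infty$. A test must accept if $k$ clusters of diameter $r$ and separation $\ell$ carry measure $a$. It must reject if clusters of diameter $d$ and separation $s$ cannot carry more than $b$, where $0<b<a$. Our main result, Theorem 3, describes three regimes.

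- If $d<2r$ or $\ell<r+s$, no test exists, whatever the sample size.
- If $d\ge2r$ and $r+s\le\ell<r+2s$, then $O(k)$ points suffice. A sample of size $o(k)$ suffices when the uncovered measures $1-b$ and $1-a$ differ by a factor greater than $2$, and does not when the factor is less than $2$.
- If $d\ge2r$ and $\ell\ge r+2s$, then $o(k)$ points suffice for all $a>b$, although such a sample may miss almost every cluster.

The scales of [1] are $d=2r$, $s=r$, $\ell=3r$. They lie exactly at the corner of the third regime. We do not determine the exact order of the sublinear sample size, which is at least $k/\log k$, or settle the case where the factor equals $2$. Running time is not considered.

The closest earlier result is due to Alon, Dar, Parnas and Ron [3]. For arbitrary metrics, with $a=1$ and no separation requirement, they show that $O(k)$ points suffice when $d=2r$ and that the factor $2$ in the diameter is needed. Outliers are treated in [4] for doubling metrics, with samples of size at least $k\log k$. When all nonzero distances are equal, the problem concerns the support size of a distribution, and the answer is $k/\log k$ [5, 6, 7]. This was used for lower bounds on Euclidean clustering in [8]. Klusowski and Wu [9] count connected components from a sublinear induced subgraph, and identify high degrees and long cycles as the obstacles. Both occur in our setting.

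The upper bound has three steps. First, we modify the greedy cluster structure of [1] so that it can be built locally on a finite sample and remains separated in the ambient space. Second, we predict its size on a sample of size $O(k)$ from a much smaller sample. This works where balls have measure $O(1/k)$. Third, we reduce an arbitrary space to that case.

Several ideas are borrowed. Local simulation of greedy procedures comes from [10, 11]. The factor $2$ in the uncovered measure parallels the vertex cover bounds in [10], including Trevisan's lower bound. Sample compression is due to Littlestone and Warmuth [12]. The last step is a form of the container method [13], applied to property testing in [14], with scales chosen as in the strong regularity lemma [15].

## 2. Statement of the problem

Let $(X,\rho)$ be a compact metric space with a Borel probability measure $\mu$, and let $B(x,t)$ denote a closed ball. A *sample* is a sequence of independent points with law $\mu$. Its members are treated as distinct even if they coincide, and $\hat\mu$ is its empirical measure.

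**Definition 1.** A *$(d,s)$-structure of order $k$* is a family of at most $k$ Borel sets (clusters) of diameter at most $d$, such that $\rho(x,y)>s$ whenever $x$ and $y$ lie in different sets. We write $\Phi_k(d,s)$ for the supremum of the measures of their unions, and $\Phi_k(W;d,s)$ if the sets must lie in $W\subset X$.

Fix $r,\ell,d,s>0$ and $0<b<a\le1$.

**Definition 2.** A *test* is a possibly randomized rule that sees the distance matrix of a sample. It must accept every space with $\Phi_k(r,\ell)\ge a$ and reject every space with $\Phi_k(d,s)\le b$, each with probability at least $2/3$. Let $n_k$ be the least sample size for which a test exists, with $n_k=\infty$ if there is none.

Constants, $o(1)$ terms and the phrase "for large $k$" never depend on the space. The concentration inequalities we use can be found in [16].

We begin with lower bounds. Erdős's argument [17] gives, for every $\eta>0$, constants $\Delta\ge2$ and $c_0>0$ with the following property. For large $k$ there is a graph $G$ with $k/2\le|G|<k$, degrees at most $\Delta$, girth $g\ge c_0\log k$, and independence number at most $\eta|G|$. It is obtained from a random graph of large constant average degree by deleting the vertices of high degree and one vertex of each short cycle.

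Put $h=\lfloor d/s\rfloor+2$. For a graph $H$, let $\operatorname{dist}_H$ be the minimum of $h$ and the graph distance. Define spaces $X^\pm(H)$ on $H\times\{1,\dots,M\}$, with uniform measure and the following distances between distinct points $(u,i)$ and $(v,j)$:
$$\rho^+=s\operatorname{dist}_H(u,v)+r,\qquad \rho^-=s\operatorname{dist}_H(u,v)+r\,[i\ne j].$$
For $n$ sample points the two distance matrices agree unless two second coordinates coincide. This has probability at most $n^2/M$, and we may take $M$ arbitrarily large.

If $g\ge2h$, then
$$\Phi_k(d,s)\le2\eta\quad\text{in }X^-(G)\text{ and in }X^-(G\sqcup G).\tag{1}$$
Indeed, fix the second coordinate. In this layer each cluster lies in a graph ball of radius $h-1$, which is a tree, and no edge joins different clusters. The union of the clusters thus induces a forest, which is a union of two independent sets.

**Proposition 1.** *If $d<2r$ or $\ell<r+s$, then $n_k=\infty$ for large $k$.*

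*Proof.* If $\ell<r+s$, the sets $\{u\}\times\{1,\dots,M\}$ form an $(r,\ell)$-structure of measure $1$ in $X^+(G)$. Compare this space with $X^-(G)$, taking $\eta=b/2$.

If $d<2r$, take the uniform measure on $\{1,\dots,q\}\times\{1,\dots,M\}$ with $q\ge k/b$. If all nonzero distances equal $r$, then $\Phi_k(r,\ell)=1$. Now raise the distance to $2r$ for distinct points with equal second coordinates. A set of diameter at most $d$ then has at most $M$ points, so $\Phi_k(d,s)\le b$. The sample sees the change with probability at most $n^2/M$. ∎

**Proposition 2.** *If $\ell<r+2s$ and $1-b<2(1-a)$, then $n_k=\Omega(k)$.*

*Proof.* Let $\lambda=\max(0,2a-1)<b$ and $\eta=(b-\lambda)/2$. On $G\times\{0,1\}$ consider the graph $H^-=G\sqcup G$ and the bipartite double cover $H^+$, in which $(u,e)$ is adjacent to $(v,1-e)$ for every edge $uv$. To each of $X^+(H^+)$ and $X^-(H^-)$ add a point of mass $\lambda$ at distance $\ell+r+sh$ from all others, and multiply the remaining measure by $1-\lambda$.

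The vertices on one side of $H^+$ give clusters at mutual distances at least $r+2s$. So the first space has $\Phi_k(r,\ell)\ge(1+\lambda)/2\ge a$. By (1), the second has $\Phi_k(d,s)\le b$.

Let $t=\operatorname{dist}_G(u,v)$. The truncated distance between $(u,e)$ and $(v,e')$ in $H^-$ is $t$ if $e=e'$, and $h$ otherwise. In $H^+$ it is $t$ if $e+e'\equiv t\pmod 2$, and $h$ otherwise, because $g\ge2h$.

Take $n\le ck$ sample points. Condition on which of them hit the added point and on the vertices of $G$ underlying the others. Join distinct sampled vertices by a *link* of length $\operatorname{dist}_G(u,v)$ if this number is less than $h$. Suppose that every cycle of links has even total length. Then there is a function $\chi$ with $\chi(u)+\chi(v)\equiv\operatorname{dist}_G(u,v)\pmod2$ on all links. The substitution $e\mapsto e+\chi(u)$ preserves the law of the sampled bits. When the coordinates in $\{1,\dots,M\}$ are distinct, it turns one distance matrix into the other.

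A cycle of odd total length has at least $g/h$ links. The expected number of such cycles is at most $k\sum_{j\ge g/h}(2c\Delta^h)^j$, which tends to zero for small $c$. Hence the laws of the two matrices are at total variation distance $o(1)$. ∎

**Proposition 3.** *For all values of the parameters, $n_k=\Omega(k/\log k)$.*

*Proof.* Fix an integer $q\ge 2/b+1$ and put $K=qk$. Consider distributions on $K$ points whose nonzero masses are at least $1/K$. Distinguishing support size at most $k$ from support size at least $K-k$ requires $\Omega(K/\log K)$ samples ([6], in the form stated in [8, Section 2]). Make all nonzero distances equal to $d+\ell$. In the first case $\Phi_k(r,\ell)=1$. In the second, any $k$ points miss at least $K-2k$ atoms, so $\Phi_k(d,s)\le2/q\le b$. ∎

For the upper bounds we need a standard compression estimate.

**Proposition 4.** *For every $\eta\in(0,1)$ there is $\gamma=\gamma(\eta)\in(0,\eta/2]$ with the following property. Let $x_1,\dots,x_n$ be a sample. Suppose that to each index set $J$ with $|J|\le\gamma n$ we assign at most $e^{\gamma n}$ Borel sets, determined by $(x_i)_{i\in J}$. With probability at least $1-2e^{-\eta^2n/4}$, all these sets $E$ satisfy $|\hat\mu(E)-\mu(E)|\le\eta$. The same holds if $\hat\mu$ comes from a second, independent sample of size $n$.*

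*Proof.* Condition on the points indexed by $J$ and apply Hoeffding's inequality to the others. One set fails with probability at most $2e^{-\eta^2n/2}$. There are at most $(e/\gamma)^{\gamma n}e^{\gamma n}$ sets, which is at most $e^{\eta^2n/4}$ for small $\gamma$. ∎

Put $R=r+s$. For a sequence $Z=(z_1,\dots,z_j)$ define
$$V(Z)=\bigcup_i\Big(B(z_i,r)\setminus\bigcup_{l<i}B(z_l,R)\Big),\qquad W(Z)=X\setminus\bigcup_iB(z_i,R).$$
Subsets of a sample are ordered by index. Two facts follow from the definitions and the triangle inequality.

**(F1)** The $j$ parts of $V(Z)$ form a $(2r,s)$-structure, and their points are at distance greater than $s$ from all points of $W(Z)$.

**(F2)** If $\ell\ge R$ and $Z$ lies in the union of an $(r,\ell)$-structure, then the clusters that meet $Z$ lie in $V(Z)$ and the others lie in $W(Z)$.

**Proposition 5.** *If $d\ge2r$ and $\ell\ge r+s$, then $n_k=O(k)$.*

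*Proof.* Let $\eta=(a-b)/4$ and $n=\lceil k/\gamma(\eta)\rceil$. Maximize $\hat\mu(V(Z))$ over subsets $Z$ of at most $k$ sample points. By (F1) and Proposition 4, the maximum is at most $\Phi_k(d,s)+\eta$ with probability $1-o(1)$. Now let $I$ be the union of an $(r,\ell)$-structure of order $k$. Choosing one point from each sampled cluster, we see from (F2) that the maximum is at least $\hat\mu(I)$. So it suffices to accept when the maximum exceeds $(a+b)/2$. ∎

It remains to prove the sublinear bounds. Until the end of the proof of Theorem 2 we assume
$$\ell=r+(2-\kappa)s,\qquad\kappa\in\{0,1\}.$$
Extending the terminology of [1], we call a pair of points a *long edge* if $\rho>\ell$, and a *medium edge* if $r<\rho\le\ell$. The letter $I$ always denotes the union of an $(r,\ell)$-structure of order $k$.

## 3. Greedy cluster structure

For a finite collection $S$ of points of $X$, let $\Gamma(S)$ be the graph joining points at distance at most $R$. In this section we assume that $|S\cap B(z,R)|\le\Delta$ for all $z\in S$. If $\kappa=1$, we also assume that $S$ has no medium edges. In both cases
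$$S\cap B(z,\ell-s)=S\cap B(z,R)\qquad(z\in S).\tag{2}$$

Sets that are separated in $S$ need not extend to separated sets of comparable measure in $X$. We therefore use clusters described by boundedly many balls. Fix $\delta\in(0,1)$ and put $L=\lceil4\delta^{-5}\rceil+1$. It is essential that $L$ does not depend on $\Delta$.

**Definition 3.** A *frame* is a sequence $P=((z_1,t_1),\dots,(z_L,t_L))$ with $z_i\in S\cap B(z_1,R)$, $t_1=r$ and $t_i\in\{r,\ell-s\}$. Its *core* and *hull* are the following subsets of $X$:
$$P^-=\bigcap_iB(z_i,t_i),\qquad P^+=\bigcap_iB(z_i,t_i+s).$$
The frame is *tight* if at most $(\delta\Delta)^2$ ordered pairs of points of $S\cap P^+$ are long edges.

**Proposition 6.** *For every nonempty $C\subset S$ of diameter at most $r$ there is a tight frame $P$ with $|C\setminus P^-|\le\delta\Delta$.*

*Proof.* Start from one pair $(z_1,r)$ with $z_1\in C$, and append pairs until the tightness condition holds. Let $H$ be the intersection of $S$ with the current hull. Both $|H|$ and $|C|$ are at most $\Delta$. Put $\beta=\delta^2/2$, and let $Y$ consist of the points of $H$ with at least $\beta\Delta$ long edges to $H$. If tightness fails, then $|Y|>\beta\Delta$. There are two cases.

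Suppose that some $z\in Y$ satisfies $|C\setminus B(z,R)|\le\beta\delta\Delta$. Append $(z,\ell-s)$. The set $H$ loses at least $\beta\Delta$ points. By (2), the core loses at most $\beta\delta\Delta$ points of $C$.

Otherwise, more than $\beta^2\delta\Delta^2$ pairs in $Y\times C$ are at distance greater than $R$. Some $x\in C$ belongs to more than $\beta^2\delta\Delta$ of them. Append $(x,r)$. The set $H$ loses more than $\beta^2\delta\Delta$ points, and the core loses no point of $C$.

There are at most $1/(\beta^2\delta)\le L-1$ steps, and at most $1/\beta$ of them are of the first kind. So at most $\delta\Delta$ points of $C$ are lost. Repeat the first pair to reach length $L$. ∎

Choose tight frames $P_1,P_2,\dots$ one after another, each maximizing its *weight*
$$w_i=|S\cap X_i|,\qquad X_i=P_i^-\setminus\bigcup_{j<i}P_j^+.$$
Stop when the maximum is zero, and put $w_i=0$, $X_i=\varnothing$ from then on. Every point within distance $s$ of a point of a core lies in the corresponding hull. Hence the sets $X_i$ form a $(2r,s)$-structure in $X$, which we call the *greedy structure*.

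**Proposition 7.** *For every $I$, we have $w_1+\dots+w_k\ge|S\cap I|-2k\delta\Delta$.*

*Proof.* Let $C_1,\dots,C_k$ be the intersections of $S$ with the clusters of $I$, some possibly empty. For a chosen frame $P_j$, put $u_i=|P_j^+\cap C_i|$ and $u=\sum u_i$, and let $\pi(j)$ be an index maximizing $u_i$. By tightness,
$$(\delta\Delta)^2\ge\sum_iu_i(u-u_i)\ge(u-u_{\pi(j)})^2.$$
Remove from each $C_i$ the points outside the core given by Proposition 6. Also remove its points in the hulls $P_j^+$ with $j\le k$ and $\pi(j)\ne i$. At most $2k\delta\Delta$ points are removed in total.

Number the remaining sets $C_i'$ in decreasing order of size. For each $j\le k$, some $i\le j$ differs from $\pi(1),\dots,\pi(j-1)$. The set $C_i'$ avoids the first $j-1$ hulls and, if nonempty, lies in the core of a tight frame. Therefore $w_j\ge|C_i'|\ge|C_j'|$. Sum over $j$. ∎

We now break ties in a way that makes the construction local.

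**Definition 4.** Let the points of $S$ carry colours. A function $f(x;S)$, $x\in S$, is *$h$-local* if it is determined by the colours and mutual distances of the points at most $h$ steps from $x$ in $\Gamma(S)$, with $x$ distinguished.

Suppose that there are $Q$ colours, and that distinct points at most two steps apart in $\Gamma(S)$ have different colours. The *type* of a frame is its sequence of colours and radii. There are at most $(2Q)^L$ types. Different frames of one type have first points at least three steps apart, so their hulls share no point of $S$.

For $w=\Delta,\Delta-1,\dots,1$, go through the types in a fixed order. For each type, choose all tight frames whose current weight is $w$, listing them by the index of their first point. These choices do not affect one another's weights. After stage $w$, every tight frame has weight less than $w$. So this is a run of the greedy construction.

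Let $f_t(z;S)$ be the number of chosen frames with first point $z$ and weight at least $t$. Then $0\le f_t\le\Delta$. There are at most $\Delta(2Q)^L$ rounds, and in each of them information travels at most two steps. Hence $f_t$ is $h$-local with $h=h(\Delta,Q,L)$. Since the weights are nonincreasing,
$$w_1+\dots+w_k=\sum_{t=1}^{\Delta}\min\Big(k,\sum_{z\in S}f_t(z;S)\Big).\tag{3}$$

## 4. Estimates of local statistics

Fix $\sigma\in(0,1)$, numbers $D,\Delta_0\ge1$, and positive integers $T,Q$. Let $W\subset X$ be a Borel set. We observe two independent samples $S'$ and $S''$ of size $m=\lfloor\sigma k\rfloor$. We know all their mutual distances and which of their points lie in $W$. The constants below do not depend on $W$.

The first sample serves to discard points with heavy neighbourhoods. Put
$$U=\{x\in W:\ |S'\cap W\cap B(x,R)|\le\Delta_0\}.$$
We can tell which points of $S''$ lie in $U$.

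**Proposition 8.** *Colour $S''$ according to the indices of its points. Let $f$ be $h$-local with $|f|\le M$, and put*
$$F=\frac1m\sum_{x\in S''\cap U}f(x;S''\cap U).$$
*For every $\eta>0$ there is $c=c(\eta,h,M,\Delta_0)>0$ such that, for large $m$,*
$$\mathbf P\{|F-\mathbf E(F\mid S')|>\eta\}\le e^{-cm}.$$

*Proof.* Write $S''=(x_1,\dots,x_m)$. For an index set $J$, let $J^{(h)}$ consist of $J$ and all indices reachable from $J$ in at most $h$ steps of $\Gamma(S''\cap U)$. We claim that for every $\xi\in(0,1)$ there is $\zeta>0$ such that the event
$$\mathcal G=\{|J^{(h)}|\le\xi m\ \text{ whenever }|J|\le\zeta m\}$$
has probability $1-e^{-\Omega(m)}$.

By iteration it suffices to treat $h=1$. Apply both parts of Proposition 4 to the sets $E_J=W\cap\bigcup_{i\in J}B(x_i,R)$. With probability $1-e^{-\Omega(m)}$,
$$|S''\cap E_J|\le|S'\cap E_J|+\xi m/2\qquad\text{for all }|J|\le\gamma(\xi/4)m.$$
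If all points indexed by $J$ lie in $U$, then $|S'\cap E_J|\le\Delta_0|J|$. Points outside $U$ contribute no neighbours. Thus $|J^{(1)}|\le(1+\Delta_0)|J|+\xi m/2$, which proves the claim.

By Markov's inequality, $\mathbf P(\mathcal G\mid S')=1-e^{-\Omega(m)}$ outside an exponentially unlikely set of values of $S'$. Fix a value outside that set. Suppose that two values of $S''$ in $\mathcal G$ differ only on $J$, where $|J|\le\zeta m$. The terms of $F$ agree outside the two sets $J^{(h)}$, so the two values of $F$ differ by at most $4M\xi$.

By the bounded differences inequality, two events at Hamming distance at least $\zeta m$ have probabilities whose product is at most $e^{-\zeta^2m}$. Apply this to $\mathcal G\cap\{F\le F_0\}$ and $\mathcal G\cap\{F>F_0+4M\xi\}$, where $F_0$ is a median, and likewise to the lower tail. We obtain $|F-F_0|\le4M\xi$ with probability $1-e^{-\Omega(m)}$. As $F$ is bounded, its mean is within $4M\xi+o(1)$ of $F_0$. Take $\xi\le\eta/(9M)$. ∎

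Next we define a larger sample, which is never observed. Put
$$p(x)=k\,\mu(U\cap B(x,R)).$$
Fix a continuous $\varphi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,D]$ and to $0$ on $[2D,\infty)$. Draw $N=Tk$ new points and give them independent uniform colours from $\{1,\dots,Q\}$. Keep each point $x\in U$ independently with probability $\varphi(p(x))$, and discard the points outside $U$. Call the result $S^*$, and put
$$\theta(f)=\frac1N\,\mathbf E\Big(\sum_{x\in S^*}f(x;S^*)\ \Big|\ S'\Big).$$

**Proposition 9.** *Let $f$ be a fixed $h$-local function with $|f|\le M$, and let $\eta>0$. There is $c>0$ such that, for large $k$, some function $\hat\theta$ of the observed data satisfies*
$$\mathbf P\{|\hat\theta-\theta(f)|>\eta\}\le e^{-ck}.$$

*Proof.* All expectations are conditional on $S'$.

*Reduction to finitely many integrals.* Let $g_j(x_0,\dots,x_j)$ be the average over all colourings of
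$$\sum_{J\subset\{1,\dots,j\}}(-1)^{j-|J|}f\big(x_0;\{x_0\}\cup\{x_i:i\in J\}\big).$$
It depends only on the distances, and $|g_j|\le2^jM$. If some $x_i$ is not within $h$ steps of $x_0$, the terms cancel in pairs. So $g_j=0$ unless $\Gamma(\{x_0,\dots,x_j\})$ has a spanning tree of height at most $h$ rooted at $x_0$. By inclusion–exclusion,
$$\theta(f)=\sum_{j=0}^{N-1}\binom{N-1}{j}k^{-j}A_j(\varphi,\dots,\varphi),\tag{4}$$
where
$$A_j(\psi_0,\dots,\psi_j)=k^j\int_{U^{j+1}}g_j(x_0,\dots,x_j)\prod_{i=0}^j\psi_i(p(x_i))\,d\mu^{j+1}.$$

Let $\mathcal T$ be a tree on $\{0,\dots,j\}$ rooted at $0$, in which vertex $i$ has $\nu_i$ children. Integration from the leaves towards the root gives
$$k^j\int_{U^{j+1}}\prod_{il\in\mathcal T}[\rho(x_i,x_l)\le R]\prod_i|\psi_i(p(x_i))|\,d\mu^{j+1}\le\prod_i\sup_{0\le u\le k}u^{\nu_i}|\psi_i(u)|.\tag{5}$$
Let $a_j$ count these trees of height at most $h$. By (5), the $j$-th term of (4) is at most $Ma_j(4DT)^j/j!$ in absolute value. The generating function $G_h(z)=\sum a_jz^j/j!$ is entire, since $G_0=1$ and $G_{h+1}=\exp(zG_h)$. Hence the tail of (4) is uniformly small. It suffices to estimate $A_j(\varphi,\dots,\varphi)$ for each fixed $j$, to any fixed accuracy and with exponentially small probability of failure.

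*Approximation of $\varphi$.* By (5), the multilinear form $A_j$ is bounded by $2^jMa_j$ with respect to the norm
$$\|\psi\|=\sup_{0\le u\le k}(1+u)^j|\psi(u)|.$$
The functions $(1+u)^je^{-tu}$ with $0<t\le\sigma/(2j+2)$ span a dense subspace of $C_0[0,\infty)$. Indeed, a finite signed measure that annihilates them does so for all $t>0$ by analyticity, and so vanishes by uniqueness of the Laplace transform. Thus $\varphi$ can be approximated in our norm by a finite combination of these $e^{-tu}$, chosen independently of $k$. Also $\|e^{-tu}-(1-u/k)^{\lfloor tk\rfloor}\|\to0$. It therefore suffices to estimate $A_j(\psi_0,\dots,\psi_j)$ for
$$\psi_i(u)=(1-u/k)^{\lfloor t_ik\rfloor},\qquad 0<t_i\le\sigma/(2j+2),$$
with the $t_i$ fixed.

*The estimator.* For $0\le i\le j$, give colour $i$ to a separate block of $\lfloor t_ik\rfloor$ points of $S''$. Call the remaining $m'\ge\sigma k/3$ points white. A tuple $(x_0,\dots,x_j)$ of distinct white points in $U$ is *clean* if, for each $i$, no point of colour $i$ lies in $U\cap B(x_i,R)$. Given the white points, this has probability $\prod\psi_i(p(x_i))$.

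Let $f^*(x)$ be the sum of $g_j$ over the clean tuples with $x_0=x$. This function is $(j+1)$-local on $S''\cap U$, and
$$\mathbf E\,\frac1m\sum_xf^*(x)=\frac{m'(m'-1)\cdots(m'-j)}{mk^j}\,A_j(\psi_0,\dots,\psi_j).$$
The factor on the right is known and bounded away from zero.

Up to a constant factor, $f^*(x)^2$ is at most the number of pairs of clean connected tuples starting at $x$. The union of such a pair is a connected set of at most $2j+1$ white points, and each set arises from boundedly many pairs. For every point $y$ of the union, some colour block misses $U\cap B(y,R)$. Put $\tau=\frac12\min t_i$. Given the white points, this event has probability at most
$$(j+1)e^{-\tau\max_yp(y)}\le(j+1)\prod_ye^{-\tau p(y)/(2j+1)}.$$
Since $m\le k$, inequality (5) gives $\mathbf Ef^*(x)^2\le C$ for each sample point $x$, with $C$ independent of $k$ and $U$. Truncating $f^*$ to $[-M',M']$ changes its mean by at most $C/M'$. Take $M'$ large and apply Proposition 8 to the truncated function. ∎

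## 5. Estimating the measure of a cluster structure in the sparse part

For a Borel set $W$ and $D\ge1$, define the *sparse part* of $W$ by
$$W_D=\{x\in W:\ \mu(W\cap B(x,R))\le D/k\}.$$
Fix $\sigma,\eta\in(0,1)$. We use Sections 3 and 4 with
$$\Delta_0=\frac D{\eta^2},\qquad\delta=\frac{\eta^2}{8D},\qquad\Delta=\Big\lceil\frac{3DT}\eta\Big\rceil,\qquad Q=\Big\lceil\frac{\Delta^2}\eta\Big\rceil.$$
Then $2k\delta\Delta\le\eta N$. Since $L$ does not depend on $T$, we can choose $T$ so large that
$$L\le\log\big(eL\Delta(2\Delta)^L\big)\le\gamma(\eta)T.\tag{6}$$

By Markov's inequality, a given point of $W_D$ falls outside $U$ with probability at most $\eta^2$. Hence
$$\mathbf P\{\mu(W_D\setminus U)>\eta\}\le\eta.\tag{7}$$

Condition on $S'$, and make three successive deletions from $S^*$.

1. Delete all $x$ with $|S^*\cap B(x,R)|>\Delta$.
2. Delete all points that share a colour with another point at most two steps away in the remaining graph.
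3. If $\kappa=1$, delete the endpoints of a maximal matching of medium edges. To build it, go through the pairs of colours in a fixed order, and add all medium edges with these end colours whose endpoints are still unmatched.

In step 3, medium edges are edges of $\Gamma$, and edges with the same end colours are disjoint because of step 2. The remaining set $S$ satisfies the assumptions of Section 3. All three deletions are local. So the functions $f_t(\cdot\,;S)$, extended by zero to the deleted points, are bounded $h$-local functions of $S^*$, with $h$ independent of $k$. Put
$$\Psi=\frac1N\,\mathbf E(w_1+\dots+w_k).$$

We first bound $\Psi$ from below. For a kept point $x$, the expected size of $S^*\cap B(x,R)$ is at most $1+2DT\le\eta\Delta$. So step 1 deletes at most $\eta N$ points on average. The same holds for step 2, as $\Delta^2/Q\le\eta$. Every medium edge has an endpoint outside $I$, so step 3 deletes on average at most $N\mu(X\setminus I)$ points of $I$. All drawn points in $U\cap W_D$ belong to $S^*$. Proposition 7 now gives
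$$\Psi\ge\mu(I\cap U\cap W_D)-\kappa\mu(X\setminus I)-3\eta.\tag{8}$$

For the upper bound, consider $E=W\cap(X_1\cup\dots\cup X_k)$. It contains at least $w_1+\dots+w_k$ of the $N$ points, and $\mu(E)\le\Phi_k(W;2r,s)$. The first $k$ frames use at most $kL$ points, each of which has at most $\Delta$ of these points within distance $R$. Given any such collection of points, there are at most $kL\Delta(2\Delta)^L$ pairs (frame, weight). So there are at most $(eL\Delta(2\Delta)^L)^k$ sets of at most $k$ pairs. Once the colours of the indices are fixed, such a set determines the order of its frames, and hence $E$. By (6), Proposition 4 applies, and
$$\Psi\le\Phi_k(W;2r,s)+\eta+o(1).\tag{9}$$

It remains to estimate $\Psi$. Resample one of the $N$ points, together with its colour and the decision to keep it. The sum $\sum_zf_t(z)$ changes by at most $\Delta$ times the total size of the $h$-step neighbourhoods of the old and new points. These sizes have bounded second moments by (5), because any two points of a neighbourhood lie with its centre in a connected set of at most $2h+1$ points. By the Efron–Stein inequality, the sum has variance $O(N)$. So (3) yields
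$$\Psi=\sum_{t=1}^\Delta\min\big(1/T,\theta(f_t)\big)+o(1).$$
Replace each $\theta(f_t)$ by its estimate from Proposition 9 with accuracy $\eta/\Delta$, and call the resulting sum $\hat\Psi_D(W)$. It differs from $\Psi$ by at most $2\eta$ with probability $1-e^{-\Omega(k)}$. Combining this with (7)–(9) and replacing $\eta$ by $\eta/6$ proves the following.

**Theorem 1.** *Let $\ell=r+(2-\kappa)s$ with $\kappa\in\{0,1\}$. For all $D\ge1$ and $\sigma,\eta\in(0,1)$ there is $c>0$ with the following property. For large $k$ there is a statistic $\hat\Psi_D(W)$, depending only on the distances between $2\lfloor\sigma k\rfloor$ sample points and on their membership in $W$, such that for every space and every Borel set $W$:*

*(i) with probability at least $1-e^{-ck}$,*
$$\hat\Psi_D(W)\le\Phi_k(W;2r,s)+\eta;$$

*(ii) for each fixed union $I$ of an $(r,\ell)$-structure of order $k$, with probability at least $1-\eta$,*
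$$\hat\Psi_D(W)\ge\mu(I\cap W_D)-\kappa\mu(X\setminus I)-\eta.$$

## 6. Generalization to an arbitrary compact space

The sparse part of $X$ may be empty. To create one, we guess which of the first sample points lie in $I$ and remove balls around them. The exponential bound in Theorem 1(i) lets us try exponentially many guesses. However, its exponent depends on $D$ and may be too small for the number of guesses needed to reach sparsity $D$. We therefore guess on a much shorter initial segment and complete each guess by a fixed rule.

**Theorem 2.** *Let $\ell=r+(2-\kappa)s$ with $\kappa\in\{0,1\}$, and fix $\sigma,\varepsilon\in(0,1)$. For large $k$ there is a function $\hat\Phi$ of the distance matrix of $3\lfloor\sigma k\rfloor$ sample points such that, in every compact metric space with a Borel probability measure,*
$$\Phi_k(r,\ell)-\kappa\big(1-\Phi_k(r,\ell)\big)-\varepsilon\le\hat\Phi\le\Phi_k(2r,s)+\varepsilon$$
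*with probability at least $1-\varepsilon$.*

*Proof.* Put $\eta=\varepsilon/9$, $\gamma=\gamma(\eta)$, $q=\lceil\eta^{-2}\rceil$ and $\tau_1=\gamma\sigma/2$. For $i=1,\dots,q$ define
$$D_i=\frac2{\gamma\tau_i},\qquad\tau_{i+1}=\min(\tau_i,c_i),$$
where $c_i$ is the constant of Theorem 1 for $D_i,\sigma,\eta$.

Reserve two thirds of the sample for Theorem 1. Let $\hat\mu$ be the empirical measure of the remaining third, and let $S_i$ consist of its first $m_i=\lfloor\tau_ik\rfloor$ points. For every $i\le q$ and $Z\subset S_{i+1}$, choose $Y=Y(i,Z)$ with $Z\subset Y\subset S_i$ to maximize
$$\eta\,\frac{|Y|}{m_i}+\hat\mu(W(Y)),\tag{10}$$
breaking ties by indices. Define
$$\hat\Phi=\max_{i,Z}\Big(\hat\mu(V(Z))+\hat\Psi_{D_i}\big(W(Y(i,Z))\big)\Big).$$
This depends only on the distance matrix. By Proposition 4, with probability $1-o(1)$ the measures $\hat\mu$ and $\mu$ differ by at most $\eta$ on all sets $V(Z)$ and $W(Z)$ with $Z\subset S_1$. We assume this from now on.

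*Upper bound.* The sets $W(Y(i,Z))$ are independent of the reserved points. So Theorem 1(i) holds for all of them, except with probability at most $\sum_i2^{c_ik}e^{-c_ik}=o(1)$.

Since $W(Y)\subset W(Z)$, fact (F1) lets us add the parts of $V(Z)$ to any $(2r,s)$-structure of order $k$ in $W(Y)$. Keeping only the $k$ heaviest sets loses measure at most $|Z|/k\le\eta$. Thus
$$\mu(V(Z))+\Phi_k(W(Y);2r,s)\le\Phi_k(2r,s)+\eta,$$
and $\hat\Phi\le\Phi_k(2r,s)+3\eta$.

*Lower bound.* Fix $I$ with $\mu(I)\ge\Phi_k(r,\ell)-\eta$. For $Y'\subset S_i$ with $|Y'|\le j_i=\lfloor\gamma m_i\rfloor$, put
$$E_i(Y')=\{x\in I:\ \mu(B(x,R)\cap W(Y'))>D_i/k\}.$$
Apply Proposition 4 to each sample $S_i$. With probability $1-o(1)$, all these sets satisfy
$$\mu(E_i(Y'))\le|S_i\cap E_i(Y')|/m_i+\eta.\tag{11}$$

Let $Z_i=S_i\cap I$. The sets $W(Z_i)$ increase with $i$, so for some $i\le q$,
$$\hat\mu\big(W(Z_{i+1})\setminus W(Z_i)\big)\le\eta^2.$$
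Take the first such $i$, and put $Z=Z_{i+1}$ and $Y=Y(i,Z)$. Comparing $Y$ with $Z$ in (10) gives $\hat\mu(W(Z))-\hat\mu(W(Y))\le\eta$. Hence
$$\mu(W(Z)\setminus W(Y))\le3\eta.\tag{12}$$
Comparing $Y$ with $Y\cup Z_i$ gives
$$\eta\,|Z_i\setminus Y|/m_i\le\hat\mu\big(W(Y)\setminus W(Z_i)\big)\le\eta^2.\tag{13}$$

We now show that most of $I\cap W(Y)$ lies in the sparse part of $W(Y)$. Choose $j_i$ points of $Y$ one by one, each time maximizing the $\mu$-measure newly covered by the ball of radius $R$. If $|Y|\le j_i$, take all of $Y$. Call the chosen set $Y'$. The gains are nonincreasing and sum to at most $1$. So for large $k$, every $y\in Y$ satisfies
$$\mu(B(y,R)\cap W(Y'))\le1/j_i\le D_i/k.$$
It follows that $S_i\cap E_i(Y')\subset Z_i\setminus Y$. By (11) and (13), $\mu(E_i(Y'))\le2\eta$. Since $W(Y)\subset W(Y')$, every point of $I\cap W(Y)$ outside $E_i(Y')$ lies in $W(Y)_{D_i}$.

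By (F2), $I\subset V(Z)\cup W(Z)$. Together with (12), this gives
$$\mu(I)\le\mu(V(Z))+\mu\big(I\cap W(Y)_{D_i}\big)+5\eta.$$
The pair $(i,Y)$ does not depend on the reserved points, so Theorem 1(ii) applies to it. With probability at least $1-\eta-o(1)$,
$$\hat\Phi\ge\mu(I)-\kappa(1-\mu(I))-7\eta\ge\Phi_k(r,\ell)-\kappa\big(1-\Phi_k(r,\ell)\big)-9\eta.\qquad∎$$

We can now return to arbitrary $\ell$ and $d$.

**Theorem 3.** *Fix $r,\ell,d,s>0$ and $0<b<a\le1$, and let $k\to\infty$.*

1. *If $d<2r$ or $\ell<r+s$, then $n_k=\infty$ for large $k$.*
2. *If $d\ge2r$ and $r+s\le\ell<r+2s$, then $n_k=\Theta(k)$ when $1-b<2(1-a)$, and $n_k=o(k)$ when $1-b>2(1-a)$.*
3. *If $d\ge2r$ and $\ell\ge r+2s$, then $n_k=o(k)$.*

*In all cases $n_k=\Omega(k/\log k)$.*

*Proof.* Propositions 1, 2, 3 and 5 give everything except the bounds $o(k)$. The function $\Phi_k$ is nondecreasing in the diameter and nonincreasing in the separation, so Theorem 2 applies with $\kappa=0$ in case 3 and with $\kappa=1$ in case 2. With probability at least $1-\varepsilon$, we have $\hat\Phi\ge a-\kappa(1-a)-\varepsilon$ on a space to be accepted, and $\hat\Phi\le b+\varepsilon$ on a space to be rejected. Under the stated assumptions $a-\kappa(1-a)>b$, so a small fixed $\varepsilon$ gives a test. Thus $n_k\le3\sigma k$ for every $\sigma\in(0,1)$ and all large $k$. ∎

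In [1] the separation of clusters is non-strict. Theorem 3 also holds if $\Phi_k(d,s)$ is defined in that way. The class of spaces to be rejected only shrinks, so the upper bounds persist, and the lower bounds follow by applying Propositions 1–3 with a slightly smaller $s$.
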